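# Sampling Nonsymmetric Determinantal Point Processes under Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsymmetric determinantal point process (NDPP) on $M$ items can express attraction as well as repulsion. Efficient samplers exist when the sample is unconstrained or has a prescribed size. They do not extend to quotas on many categories, to spanning-tree constraints, or to products of two models. We give a sampler for all of these, and for every strongly Rayleigh constraint. Its runtime is $M^{O(\log(2+\rho))}$, where $\rho$ measures the skew-symmetric part of the kernel against the symmetric part. This is polynomial for every fixed $\rho$, and quasi-polynomial when $\rho$ is polynomial in $M$. The algorithm alternates extrapolation of the normalizer with rejection sampling, which stops extrapolation errors from accumulating. We also show that any sampler needs $\Omega(\rho^{1/3})$ queries to the constraint. Finally, we find a sharp computational threshold. Drawing disjoint samples from several fixed-size NDPPs takes polynomial time for $\rho\le1$ and is NP-hard for every $\rho>1$.

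## 1 Introduction

An NDPP gives a subset $Y$ probability proportional to $\det(L_Y)$, where the kernel satisfies $L+L^\top\succeq0$ (Gartrell et al., 2019; 2021). Han et al. (2022a) gave linear-time and sublinear-time samplers for low-rank NDPPs. They asked for fixed-size and approximate samplers, and proposed NDPPs as components of larger probabilistic models. In such a model the NDPP is multiplied by another factor, and the target becomes

$$\mu(Y)=\frac{\det(L_Y)\,g(Y)}{Z},\qquad Z=\sum_Y\det(L_Y)\,g(Y).\tag{1}$$

For example, $g$ may require a given number of items from each category, or it may be a second determinantal model.

Problem (1) is already difficult for symmetric kernels, where it contains the permanent. That case has recently become tractable through log-concave polynomials (Chen and Liu, 2026). NDPPs are not log-concave in general, because they can force two items to appear together. To our knowledge, the available NDPP samplers for quotas take time exponential in the number of categories.

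Our bounds depend on the *asymmetry* $\rho$ of the kernel. Write $L=S+A$ with $S$ symmetric and $A$ skew-symmetric. If $S$ is invertible, then $\rho=\|S^{-1/2}AS^{-1/2}\|$. We assume nothing about the rank or condition number of $S$. The results are listed below and in Table 1.

- **Mildly nonsymmetric kernels (Section 3).** Fixed-size NDPPs with $\rho\le1$ are log-concave, and the constant 1 is optimal. They can therefore be sampled under any matroid constraint.
- **General kernels (Section 4).** Our main result solves (1) in time $M^{O(\log(2+\rho))}$ for every strongly Rayleigh $g$. For two natural constraints it also gives quasi-polynomial time for *all* NDPPs with polynomially bounded entries.
- **Lower bounds (Section 5).** Polynomial dependence on $\rho$ is necessary. When several fixed-size NDPPs are coupled, $\rho=1$ is the exact boundary of tractability.

**Table 1.** Complexity of constrained sampling. Factors polynomial in the bit length and in the logarithm of the inverse error are omitted.

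| Kernel | Constraint | Complexity |
|---|---|---|
| $\rho\le1$ | any matroid | $M^{O(1)}$ |
| $\rho<\infty$ | strongly Rayleigh | $M^{O(\log(2+\rho))}$ time, $\Omega(\rho^{1/3})$ queries needed |
| any, polynomially bounded entries | at most one item per category, or a symmetric DPP factor | $M^{O(\log M)}$ |
| several fixed-size NDPPs | disjoint samples | polynomial if $\rho\le1$, NP-hard if $\rho>1$ |

These results are theoretical. The exponents are large, and we do not reach polynomial time when $\rho$ grows with $M$.

## 2 Background

**Notation.** We write $[M]=\{1,\dots,M\}$ with $M\ge2$. The principal submatrix indexed by $Y$ is $L_Y$, the entrywise product is $\circ$, and $e_k$ is the $k$-th elementary symmetric polynomial. When the items are grouped in pairs, $J$ denotes the block-diagonal matrix with one block $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ per pair.

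**Kernels.** All kernels are real, with $S\succeq0$. The asymmetry $\rho(L)$ is the least $\rho\ge0$ such that

$$|\operatorname{Im}z^*Lz|\le\rho\,\operatorname{Re}z^*Lz\qquad\text{for all }z\in\mathbb C^M,\tag{2}$$

or $\infty$ if there is none. Condition (2) is equivalent to $\rho S\pm\mathrm iA\succeq0$. The kernels $V(I+D-D^\top)V^\top$ trained by Gartrell et al. (2021) have $\rho\le\|D-D^\top\|$. Every kernel satisfies $\rho(L+\eta I)\le\|A\|/\eta$. The orthogonal kernels of Han et al. (2022a) have $\rho=\infty$ unless $A=0$. They are treated in Corollary 2.

**Constraints.** A *weight* is a nonzero function $g:2^{[M]}\to\mathbb R_{\ge0}$. We identify it with the polynomial $g(z)=\sum_Yg(Y)\prod_{i\in Y}z_i$. Its *dual* is $g^*(Y)=g([M]\setminus Y)$. A *pinning* $\sigma$ declares some items present and some absent, and $g_\sigma$ is $g$ restricted to the sets that agree with $\sigma$.

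A weight is *strongly Rayleigh* if $g(z)\ne0$ whenever all $\operatorname{Im}z_i>0$. Examples are:

- exact quotas $\prod_Ce_{k_C}(z_i:i\in C)$ over disjoint categories $C$;
- at most one item per category, with or without a fixed total size;
- spanning trees of a graph;
- symmetric DPPs and $k$-DPPs.

A weight on $k$-sets is *log-concave* (or Lorentzian) if two conditions hold. Its support is the set of bases of a matroid. For each $R$ of size $k-2$, the matrix $(g(R\cup\{i,j\}))_{i,j\notin R}$, with zero diagonal, has at most one positive eigenvalue.

A polynomial is *Hurwitz stable* if it has no zero at which all variables have positive real part. For homogeneous weights this is the same as being strongly Rayleigh. We use three standard facts.

- **(F1)** Indicators of matroid bases and homogeneous strongly Rayleigh weights are log-concave. Log-concavity is preserved by positive rescaling of variables, products on disjoint ground sets, nonzero pinnings and nonzero limits (Brändén and Huh, 2020).
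- **(F2)** If $g$ is strongly Rayleigh, so are its nonzero pinnings. So is its *symmetric homogenization*, which adds $M$ dummy items and gives weight $g(Y)/\binom M{|Y|}$ to each $M$-set whose original items form $Y$ (Borcea et al., 2009).
- **(F3)** Differentiating a Hurwitz stable polynomial, or setting a variable to zero, gives a Hurwitz stable polynomial or zero (Wagner, 2011).

**Computation.** We are given $L$, an oracle for $g$, and one set in the support of $g$. Entries and values are rationals of bit length at most $b$, and $Z>0$. We call (1) *solvable in time $T$* if we can do both of the following:

- sample within total variation distance $\delta$ in time $T\cdot\mathrm{poly}(b,\log(1/\delta))$;
- estimate $\log Z$ within $\varepsilon$, with probability $3/4$, in time $T\cdot\mathrm{poly}(b,1/\varepsilon)$.

Let $Z_\sigma$ be the normalizer with $g_\sigma$ in place of $g$, and call $\sigma$ *feasible* if $Z_\sigma>0$. The second task reduces to the first.

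**Lemma 1** (Jerrum et al., 1986). *Let $0<\gamma\le1$. Suppose that under every feasible pinning we can sample within distance $\gamma/(16M)$. Then for feasible $\sigma$, we can estimate $\log Z_\sigma$ within $\gamma$, with probability $1-\beta$, from $O(M^3\gamma^{-2}\log(M/\beta))$ samples.*

**Intuition.** Under the kernel $I+\rho J$, the two items of a pair have odds ratio $1+\rho^2$. Thus $\rho$ measures the strength of attraction. Under the kernel $J$, every sample is a union of pairs. Take the items to be the half-edges of a graph, and require one half-edge per vertex. Then (1) is the uniform distribution on perfect matchings.

### 2.1 Related Work

**NDPP sampling.** Poulson (2020) and Han et al. (2022a) give exact unconstrained samplers. Alimohammadi et al. (2021), Han et al. (2022b) and Anari (2026) analyze Markov chains for fixed size. The coefficient-extraction method of Celis et al. (2017) handles $c$ quotas in time $M^{O(c)}$.

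**Products of distributions.** Jerrum et al. (2004) approximate the permanent by reweighting nearly feasible configurations. Chen and Liu (2026) treat coefficientwise products of log-concave polynomials; see also Rayudu et al. (2026). Our Proposition 1 is a result of this type, and we claim no novelty for it. Perfect matchings in general graphs, the special case of (1) described above, have a recent approximation scheme (OpenAI, 2026).

**Zeros.** Barvinok (2016) and Patel and Regts (2017) approximate partition functions by a single Taylor expansion in a zero-free region. In our setting zeros can lie within $1/\rho$ of the starting point, and the usual analysis calls for about $\rho\log M$ terms, at exponential cost. We instead take $O(\log\rho)$ short steps and apply the rejection method of Jerrum et al. (1986) after each one. We have not seen this combination elsewhere.

## 3 Polynomial-time Sampling for Mildly Nonsymmetric Kernels

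Log-concavity tolerates some attraction. The next theorem says how much.

**Theorem 1.** *Let $\rho(L)\le1$, and suppose that $a(Y)=\det(L_Y)$, restricted to $k$-sets, is nonzero. Then $a$ and $a^*$ are log-concave. For every $\rho>1$, this fails for some $4\times4$ kernel of asymmetry $\rho$ with $k=2$.*

*Proof sketch:* Conditioning on items replaces $L$ by a Schur complement, which preserves (2). The matrix of $2\times2$ principal minors is a rank-one matrix minus $S\circ S-A\circ A$. The latter is the real part of $(S+\mathrm iA)\circ(S+\mathrm iA)$, so it is positive semidefinite. See Appendix A.2.

**Proposition 1.** *Let $a$ and $g$ be weights on the $k$-subsets of $[n]$, given by oracles with $b$-bit values. Suppose that $a^*$ and $g$ are log-concave. Given $Y_0$ with $a(Y_0)g(Y_0)>0$, we can sample proportionally to $a(Y)g(Y)$, within distance $\delta$, in time $\mathrm{poly}(n,b,\log(1/\delta))$.*

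Appendix A.3 gives a complete proof.

A starting set is easy to find. A basis oracle and one basis give an independence oracle for a matroid, because single exchanges maximize the overlap of a basis with any given set. The same local search finds a basis that agrees with a pinning, if there is one. Matroid intersection (Edmonds, 1970) then decides whether a pinning is feasible and returns a feasible set. Together with Lemma 1, this gives the following.

**Corollary 1.** *If $\rho(L)\le1$ and $g$ is log-concave, then (1) is solvable in time $M^{O(1)}$. In particular, this holds when the sample must be a basis of a given matroid.*

## 4 Rejection Sampling by Repeated Extrapolation

For larger asymmetry we introduce the skew-symmetric part gradually. Define

$$L_t=S+tA,\qquad w_t(Y)=\det((L_t)_Y)\,g(Y),\qquad Z_\sigma(t)=\sum_{Y\text{ agrees with }\sigma}w_t(Y).$$

We have $\rho(L_t)=t\rho(L)$, so Section 3 handles $t\le1/\rho(L)$. The target is $t=1$.

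Rejection sampling with a proposal at parameter $5t/6$ and a target at $t$ can have an exponentially small acceptance rate. We therefore use samples at smaller parameters only to *compute* a good proposal.

### 4.1 Proposal Construction

**Lemma 2.** *Let $g$ be homogeneous and strongly Rayleigh. For every pinning $\sigma$, the polynomial $Z_\sigma(t)$ is identically zero or has no zero with $\operatorname{Re}t>0$.*

This is a determinantal relative of the theorem of Heilmann and Lieb (1972). Its proof, in Appendix A.4, is a contraction argument in the style of Lieb and Sokal (1981). Blekherman et al. (2021) prove a closely related statement for symmetric matrices.

Lemma 2 makes $\log Z_\sigma$ smooth on the scale of $t$ itself. The same extrapolation formula therefore works at every scale. Put

$$N=\lceil\log_2(2M^2)\rceil,\qquad t_j=t\Big(\frac23+\frac j{6N}\Big),\qquad\ell_j=\prod_{0\le i\le N,\ i\ne j}\frac{2N-i}{j-i}\qquad(0\le j\le N).$$

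All the nodes $t_j$ lie in $[2t/3,\,5t/6]$.

**Lemma 3.** *In the setting of Lemma 2, for every feasible $\sigma$ and every $t>0$,*

$$\Big|\log Z_\sigma(t)-\sum_j\ell_j\log Z_\sigma(t_j)\Big|\le\frac1{4M},\qquad\text{and}\qquad\sum_j|\ell_j|\le11^N.$$

Set $\gamma=11^{-N}/(4M)$ and $\delta_0=\gamma/(16M)$. Both are inverse polynomials in $M$. Estimates of $\log Z_\sigma(t_j)$ within $\gamma$ determine $\log Z_\sigma(t)$ within $1/(2M)$. This is accurate enough to propose a set one item at a time.

### 4.2 Removing the Error

Extrapolation turns an error $\gamma$ into the much larger error $1/(2M)$. Repeating it directly would multiply the exponent of the required precision by a constant at each step.

Rejection sampling avoids this. We can evaluate $w_t(Y)$ exactly, and we know the probability with which $Y$ was proposed. The moderate error therefore affects only the acceptance rate. Algorithm 1 combines the two steps.

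**Algorithm 1.** Constrained NDPP sampling

```
procedure Sample(t, σ, δ)
    if ρ(L_t) ≤ 1: return a sample from Proposition 1
    repeat ⌈60 log(2/δ)⌉ times:
        z ← Estimate(t, σ);  τ ← σ;  q ← 1
        for each item i not fixed by σ:
            z_0 ← Estimate(t, τ with i absent)
            z_1 ← Estimate(t, τ with i present)
            choose c ∈ {0,1} with probability z_c / (z_0 + z_1)
            add this choice to τ;  q ← q · z_c / (z_0 + z_1)
        Y ← the set described by τ
        with probability min{1, w_t(Y) / (21 z q)}: return Y
    return any feasible set that agrees with σ

procedure Estimate(t, τ)
    if τ is infeasible: return 0
    for j = 0, ..., N:
        F_j ← log Z_τ(t_j) within γ, by Lemma 1 and Sample(t_j, ·, δ_0)
    return exp(Σ_j ℓ_j F_j)
```

### 4.3 Overall Runtime

**Theorem 2.** *Let $\rho=\rho(L)<\infty$, and let $g$ be any strongly Rayleigh weight. Then (1) is solvable in time $M^{O(\log(2+\rho))}$.*

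*Proof sketch:* We first make $g$ homogeneous using (F2). When the estimates are accurate, each round accepts with constant probability, and an accepted set has exactly the target distribution. Every recursive call requests the same accuracy $\delta_0$, whatever its depth. The recursion therefore has polynomial branching and depth $O(\log(2+\rho))$. See Appendix A.6.

The theorem also applies to products of NDPPs. For some constraints it applies even when $\rho=\infty$, because a multiple of the identity can be moved from the constraint into the kernel.

**Corollary 2.** *Problem (1) is solvable in the following times.*

1. *If $g(Y)=\det(L'_Y)$ and both kernels have asymmetry at most $\rho$: time $M^{O(\log(2+\rho))}$.*
2. *If $L$ is any NDPP kernel and $g$ allows at most one item from each category of a partition: time $M^{O(\log(2+M\|A\|))}$.*
3. *If $L$ is any NDPP kernel and $g(Y)=\det(L'_Y)$ with $L'\succeq0$ symmetric: time $M^{O(\log(2+\|A\|(1+\operatorname{tr}L')))}$.*

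Parts 2 and 3 give time $M^{O(\log M)}$ when the entries of $A$ and $L'$ are polynomially bounded. With $L=J$, part 3 samples a symmetric DPP conditioned on taking each pair together or not at all. This is a determinant-weighted sampling version of linear matroid parity.

## 5 Lower Bounds

For $\rho\ge2$, the runtime in Theorem 2 is $\rho^{O(\log M)}$. Only the factor $\log M$ in the exponent can be improved.

**Theorem 3.** *For every integer $r\ge1$ there is a kernel on $4r$ items, with $\rho=8^r$, that has the following property. Any algorithm that samples (1) within distance $1/4$, for all strongly Rayleigh $g$ with $O(r)$-bit values, makes $\Omega(\rho^{1/3})$ queries to $g$.*

*Proof sketch:* We hide one union of pairs in a strongly Rayleigh weight that vanishes on all other unions of pairs. Strong attraction puts most of the probability on the hidden set. This follows the oracle lower bound for matroid parity (Jensen and Korte, 1982). The stable polynomial, and the inequality used to analyze it, are adapted from Amini and Brändén (2018). See Appendix A.8.

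Next consider *disjoint allocation*. User $u$ has a kernel $L^{(u)}$ on $[M]$ and receives a set $Y_u$ of prescribed size $k_u$. The sets must be disjoint, and an allocation has weight $\prod_u\det(L^{(u)}_{Y_u})$. The number of users is part of the input.

**Theorem 4.** *Fix $\rho$, and consider disjoint allocation with kernels of asymmetry at most $\rho$. If $\rho\le1$, the problem is solvable in polynomial time. If $\rho>1$, then unless $\mathrm{NP}=\mathrm{RP}$ it has neither a polynomial-time approximate sampler nor a fully polynomial randomized approximation scheme (FPRAS) for its normalizer. This holds even when all $k_u\le2$.*

*Proof sketch:* The algorithm comes from Section 3. The counterexample in Theorem 1 realizes a six-vertex model in its ordered phase. See Appendix A.9.

The prescribed sizes cause the hardness. Without them, the users form one block-diagonal NDPP under a strongly Rayleigh constraint, and Theorem 2 gives polynomial time for every fixed $\rho$.

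## 6 Conclusion

NDPPs of bounded asymmetry can be sampled in polynomial time under every strongly Rayleigh constraint, and polynomial asymmetry costs quasi-polynomial time. Three questions remain open:

- Is the true complexity polynomial in both $M$ and $\rho$?
- Can a single NDPP with $\rho>1$ be sampled under an arbitrary matroid constraint?
- Can exact quotas be handled when $\rho=\infty$? Theorem 3 does not exclude this.

## A Proofs

### A.1 Proof of Lemma 1

We may assume that the sampler always returns a set of positive weight that agrees with the pinning. Replacing any other output by such a set does not increase the error.

Starting from $\sigma$, fix the remaining items one at a time. At each step draw $O(M^2\gamma^{-2}\log(M/\beta))$ samples under the current pinning. Give the next item its more frequent status, and let $\hat p_i\ge1/2$ be that frequency. Let $p_i$ be the true conditional probability of this status.

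By Hoeffding's inequality, with probability $1-\beta$ every step has $|\hat p_i-p_i|\le\gamma/(8M)$. Then $p_i\ge3/8$ and $|\log\hat p_i-\log p_i|\le\gamma/(3M)$. The final set $Y$ satisfies $Z_\sigma=\det(L_Y)g(Y)/\prod_ip_i$. Substituting $\hat p_i$ for $p_i$ gives the estimate. ∎

### A.2 Proof of Theorem 1

First suppose $S\succ0$. Each $(L_t)_Y$ with $t$ real has positive definite symmetric part, so it is nonsingular. By continuity from $t=0$, its determinant is positive. Hence the support of $a$ consists of all $k$-sets.

Fix $R$ of size $k-2$, and let $L'=L_{R^c}-L_{R^c,R}L_R^{-1}L_{R,R^c}$. For $z\in\mathbb C^{R^c}$, put $\tilde z=(-L_R^{-1}L_{R,R^c}z,\ z)$. Then $L\tilde z=(0,L'z)$, so

$$z^*L'z=\tilde z^*L\tilde z.\tag{3}$$

Thus $\rho(L')\le1$. Writing $L'=S'+A'$, we have $S'+\mathrm iA'\succeq0$. For distinct $i,j\notin R$,

$$\frac{\det(L_{R\cup\{i,j\}})}{\det(L_R)}=S'_{ii}S'_{jj}-(S'_{ij})^2+(A'_{ij})^2.$$

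The right side vanishes when $i=j$. If $d$ is the diagonal of $S'$, the matrix in the definition of log-concavity is therefore a positive multiple of

$$dd^\top-\operatorname{Re}\big[(S'+\mathrm iA')\circ(S'+\mathrm iA')\big].$$

By the Schur product theorem, the bracketed Hermitian matrix is positive semidefinite. So is its real part. The difference has at most one positive eigenvalue, so $a$ is log-concave.

For the dual, Jacobi's identity gives $a^*(Y)=\det(L)\det((L^{-1})_Y)$. Also $(Lz)^*L^{-1}(Lz)=\overline{z^*Lz}$. So $L^{-1}$ has positive definite symmetric part and the same asymmetry as $L$, and the preceding argument applies to it.

For singular $S$, apply these results to $L+\eta I$, let $\eta\downarrow0$, and use (F1).

Finally, take $L=I+\rho J$ on four items, with $k=2$. The two pairs have weight $1+\rho^2$, and the other four sets have weight 1. The vectors $(1,1,1,1)$ and $(1,1,-1,-1)$ are eigenvectors of the weight matrix, with eigenvalues $\rho^2+3$ and $\rho^2-1$. Both are positive when $\rho>1$. ∎

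### A.3 Proof of Proposition 1

We choose one set from each weight and penalize their disagreements. A Bochner-type identity, as in Boudou et al. (2006), bounds the mixing time. We then rescale variables until disagreements are rare.

**The relaxed distribution.** Let $E=[n]\times\{0,1\}$, and call $\{i\}\times\{0,1\}$ *site* $i$. For $U\subseteq E$ with layers $U_0,U_1\subseteq[n]$, put

$$f(U)=g(U_0)\,a^*(U_1),\qquad D_i(U)=|U\cap\text{site }i|-1.$$

By (F1), $f$ is a log-concave weight on $n$-sets. For $\lambda\in(0,1]^n$ and $h\in\mathbb R^n$, define

$$W(U)=\prod_i\lambda_i^{|D_i(U)|},\qquad\pi(U)\propto f(U)\,e^{h\cdot D(U)}\,W(U).$$

Conditioned on $D(U)=0$, the set $U_0$ has the desired distribution. The *down-up walk* removes a uniformly random element of $U$, leaving a set $T$. It then adds an element $e$ with probability proportional to $\pi(T+e)$.

**Claim 1.** *If all $\lambda_i$ equal $\lambda$, the down-up walk has spectral gap at least $\lambda^2/n$ for every $h$.*

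**Claim 2.** *Let $p_-,p_0,p_+$ be the probabilities under $\pi$ that $D_i=-1,0,1$. Then $p_-p_+\le6\lambda_i^2p_0^2$.*

**An inequality used for both claims.** Absorb $e^{h\cdot D}$ and the normalizer into $f$. Then $\pi=fW$, and $f$ is still log-concave. For a real function $\varphi$ on the support of $f$, let $\bar\varphi(T)$ be the average of $\varphi(T+e)$ with weights $f(T+e)$. For $e\in U$, put

$$\nabla_e=\varphi(U)-\bar\varphi(U-e),\qquad\kappa_e=\frac{W(U-e)}{W(U)},\qquad H\varphi(U)=\sum_{e\in U}\kappa_e\nabla_e.$$

Here $\kappa_e=\lambda_i$ if $e$ is the only element of $U$ in site $i$, and $\kappa_e=1/\lambda_i$ if that site is full.

We have $\sum_ef(T+e)\nabla_e(T+e)=0$. So for any function $\psi$ and any numbers $c(T)$,

$$\langle\psi,H\varphi\rangle_\pi=\sum_{|T|=n-1}W(T)\sum_{e\notin T}f(T+e)\big(\psi(T+e)-c(T)\big)\nabla_e(T+e).\tag{4}$$

Taking $c=\bar\psi$ shows that $H$ is self-adjoint and that $\langle\varphi,H\varphi\rangle_\pi=\mathbb E_\pi\sum_e\kappa_e\nabla_e^2$. Matroid bases are connected by single exchanges, so the kernel of $H$ consists of the constants.

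Fix a set $R$ of size $n-2$ that lies in some basis. Draw an ordered pair $(e,e')$ with probability proportional to $f(R+e+e')$. Let $\Phi=\varphi(R+e+e')$, $u=\bar\varphi(R+e)$ and $u'=\bar\varphi(R+e')$. Then $u=\mathbb E[\Phi\mid e]$ and $u'=\mathbb E[\Phi\mid e']$. Subtract a constant from $\varphi$ so that $\mathbb E\Phi=0$.

The quadratic form with matrix $(f(R+e+e'))$ has one positive eigenvalue and is positive on the all-ones vector. The vector of values of $u$ is orthogonal to the all-ones vector for this form. Hence $\mathbb E[uu']\le0$. Expanding, and using $\mathbb E[\Phi u]=\mathbb E[u^2]$, gives

$$\mathbb E[\nabla_e\nabla_{e'}]=\mathbb E[(\Phi-u)(\Phi-u')]=\mathbb E(\Phi-u-u')^2-\mathbb E[uu']\ge0.$$

Multiply by $W(R)\sum_{e\ne e'}f(R+e+e')$ and sum over $R$. This gives

$$\mathbb E_\pi\sum_{e\ne e'\in U}\frac{W(U-e-e')}{W(U)}\,\nabla_e\nabla_{e'}\ge0.$$

The ratio is $\kappa_e\kappa_{e'}$ when $e$ and $e'$ lie in different sites, and 1 when they share a site. Subtracting this expression from $\|H\varphi\|_\pi^2$ cancels all terms that involve two sites. Therefore

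$$\|H\varphi\|_\pi^2\ge\sum_i\mathbb E_\pi Q_i,\qquad Q_i=\begin{cases}0&\text{if site }i\text{ is empty},\\ \lambda_i^2\nabla_e^2&\text{if it contains only }e,\\ \lambda_i^{-2}(\nabla_e+\nabla_{e'})^2-2\nabla_e\nabla_{e'}&\text{if it contains }e\text{ and }e'.\end{cases}\tag{5}$$

In the last case $Q_i\ge\nabla_e^2+\nabla_{e'}^2$. So in every case $Q_i\ge\lambda_i\sum_{e\in U\cap\text{site }i}\kappa_e\nabla_e^2\ge0$.

*Proof of Claim 1.* By (5), $\|H\varphi\|_\pi^2\ge\lambda\langle\varphi,H\varphi\rangle_\pi$. So every nonzero eigenvalue of $H$ is at least $\lambda$. Using $W(T)\le W(T+e)/\lambda$, we get

$$\begin{aligned}\lambda\operatorname{Var}_\pi\varphi&\le\sum_TW(T)\min_c\sum_ef(T+e)(\varphi(T+e)-c)^2\\&\le\frac1\lambda\sum_T\min_c\sum_e\pi(T+e)(\varphi(T+e)-c)^2.\end{aligned}$$

The last sum over $T$ is $n$ times the Dirichlet form of the down-up walk. This proves the claim.

*Proof of Claim 2.* Changing $\lambda_i$ and $h_i$ multiplies both sides by the same positive factor. The claim is trivial if $p_-p_+=0$. We may therefore assume $\lambda_i=1/2$ and $p_-=p_+=p>0$. Then $D_i$ has mean zero, so $D_i=H\varphi$ for some $\varphi$, and $\|H\varphi\|_\pi^2=2p$.

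Let $X=\sum_{e\in U\cap\text{site }i}\kappa_e\nabla_e$. Equation (4), with $\psi=D_i$ and $c(T)=D_i(T)$, gives $\mathbb E_\pi X=2p$. There are three cases:

- If the site is empty, then $X=0$.
- If it has one element, then $Q_i=X^2$.
- If it is full, then $Q_i\ge(1-\lambda_i^2/2)X^2=\frac78X^2$.

By Cauchy–Schwarz and (5),

$$(2p)^2\le\Big(p_0+\frac87p\Big)\,\mathbb E_\pi Q_i\le\Big(p_0+\frac87p\Big)\,2p.$$

Thus $p\le\frac76p_0$, and $p_-p_+\le\frac{49}9\lambda_i^2p_0^2$. This proves the claim.

**The algorithm.** Return to the original $f$, and set every $\lambda_i$ to $\lambda=1/(20n)$. The down-up walk has nonnegative spectrum. By Claim 1, we can therefore sample $\pi$ in time polynomial in $n$, $b$, $\|h\|_1$ and the logarithm of the inverse error. We start the walk from the state given by $Y_0$.

Begin with $h=0$. In each round, estimate every $\mathbb E_\pi D_i$ within $\lambda$. Stop if all estimates have absolute value at most $3\lambda$. Otherwise we have found an $i$ with $|\mathbb E_\pi D_i|\ge2\lambda$, and we know its sign. Move $h_i$ by $\log(1+\lambda)$ in the opposite direction. This keeps all weights rational.

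Let $F(h)=\log\sum_Uf(U)e^{h\cdot D(U)}W(U)$. Then $\partial_iF=\mathbb E_\pi D_i$ and $0\le\partial_i^2F\le1$. Each round therefore lowers $F$ by at least $\lambda^2/2$. Also $F(0)\le O(n+b)$, and $F(h)\ge\log(a(Y_0)g(Y_0))\ge-O(b)$ for all $h$. So there are $O((n+b)/\lambda^2)$ rounds when the estimates are accurate, and we impose this as a limit. By Hoeffding's inequality, $\mathrm{poly}(n,b,\log(1/\delta))$ samples make all estimates accurate with probability $1-\delta/2$.

At termination, $|\mathbb E_\pi D_i|\le4\lambda$ for all $i$. Claim 2 gives

$$\Pr\nolimits_\pi(D_i\ne0)=2\min(p_-,p_+)+|p_+-p_-|\le9\lambda.$$

Hence $\Pr_\pi(D=0)\ge1/2$. Draw $O(\log(2/\delta))$ sufficiently accurate samples from $\pi$, and return $U_0$ for the first one with $D=0$. If there is none, return $Y_0$. ∎

### A.4 Proof of Lemma 2

By (F2), it suffices to treat the empty pinning. Consider

$$p(z,s)=\det\big(I+\operatorname{diag}(z)(sS+A)\big)=\sum_Y\det((sS+A)_Y)\prod_{i\in Y}z_i.$$

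If $s$ and all $z_i$ have positive real part, then $\operatorname{diag}(z)^{-1}+sS+A$ has positive definite Hermitian part, so it is nonsingular. Thus $p$ is Hurwitz stable. So is $g(v)\,p(z,s)$.

Suppose that $P_{00}+P_{10}v_i+P_{01}z_i+P_{11}v_iz_i$ is Hurwitz stable, where the four coefficients are polynomials in the other variables. Inversion preserves the right half-plane. Substituting $v_i=1/z_i$ and multiplying by $z_i$ shows that

$$P_{10}+(P_{00}+P_{11})z_i+P_{01}z_i^2$$

is Hurwitz stable. Differentiate in $z_i$ and set $z_i=0$. By (F3), $P_{00}+P_{11}$ is Hurwitz stable or zero.

Apply this operation to $g(v)p(z,s)$ for $i=1,\dots,M$. The result is $\sum_Yg(Y)\det((sS+A)_Y)$, which is therefore Hurwitz stable in $s$ or zero. If $g$ has degree $k$, then $Z(t)$ equals $t^k$ times this polynomial at $s=1/t$. ∎

### A.5 Proof of Lemma 3

Let $F=\log Z_\sigma$ on $(0,\infty)$. The polynomial $Z_\sigma$ has at most $M$ roots $\zeta$. By Lemma 2, each satisfies $|s-\zeta|\ge s$ for $s>0$. Hence

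$$|F^{(N+1)}(s)|=N!\,\Big|\sum_\zeta(s-\zeta)^{-N-1}\Big|\le\frac{M\,N!}{s^{N+1}}.$$

The $\ell_j$ are the Lagrange coefficients for evaluation at $t$ from the nodes $t_j$. The interpolation remainder is at most

$$\frac{M\,N!}{(N+1)!}\cdot\frac{(t/3)^{N+1}}{(2t/3)^{N+1}}\le M2^{-N-1}\le\frac1{4M}.$$

For the second bound,

$$\sum_j|\ell_j|\le\sum_j\frac{(2N)^N}{j!\,(N-j)!}=\frac{(4N)^N}{N!}\le(4e)^N\le11^N.\qquad∎$$

### A.6 Proof of Theorem 2

**Preparation.** If $g$ is not homogeneous, replace it by its symmetric homogenization and replace $L$ by $L\oplus I$. This doubles $M$. It preserves $\rho$, $Z$ and the distribution of the original items. So assume that $g$ has degree $k$.

The support of $w_t$ does not depend on $t$. If $S_Y\succ0$, then $\det((L_t)_Y)>0$, as in Appendix A.2. Suppose instead that $S_Yx=0$ for a real $x\ne0$. The positive semidefinite form $\rho S_Y+\mathrm iA_Y$ vanishes at $x$, so $A_Yx=0$ and $\det((L_t)_Y)=0$. Feasibility is thus the matroid intersection problem of Section 3.

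If $t\rho\le1$, then Theorem 1, (F1), (F2) and Proposition 1 implement Sample in polynomial time. We prove by induction on the depth of the recursion that $\mathrm{Sample}(t,\sigma,\delta)$ has error at most $\delta$ for every feasible $\sigma$.

**Accuracy of the estimates.** By induction, the calls at the parameters $t_j$ have error at most $\delta_0=\gamma/(16M)$. So Lemma 1 applies, with any desired failure probability. When all $F_j$ are accurate, Lemma 3 gives

$$\Big|\sum_j\ell_jF_j-\log Z_\tau(t)\Big|\le\frac1{4M}+11^N\gamma=\frac1{2M}.$$

After rounding to a rational, the value returned by Estimate is within a factor $e^{1/M}$ of $Z_\tau(t)$. Call such a value *good*. One invocation of Sample makes $O(M\log(2/\delta))$ direct calls to Estimate. Choose the failure probability in Lemma 1 so that all these values are good with probability at least $1-\delta/2$. This choice changes the number of recursive calls, but not their accuracy $\delta_0$.

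**Correctness.** Couple the algorithm with an ideal version, in which any value that is not good is replaced by $Z_\tau(t)$. The two versions differ with probability at most $\delta/2$.

Within one round, each pinning is estimated at most once, with fresh randomness. We may therefore regard the estimates for all pinnings as drawn in advance, and condition on them. The number $q=q(Y)$ computed by the algorithm is then exactly the probability of proposing $Y$.

Each factor of $q(Y)$ is within a factor $e^{2/M}$ of the true conditional probability. So $q(Y)\ge e^{-2}w_t(Y)/Z_\sigma(t)$, and

$$\frac{w_t(Y)}{21\,z\,q(Y)}\le\frac{e^3}{21}<1.$$

The round thus returns $Y$ with probability $w_t(Y)/(21z)$, which is proportional to $w_t(Y)$. It accepts with probability at least $1/(21e)>1/60$. All rounds reject with probability at most $\delta/2$. The total error is at most $\delta$.

**Runtime.** We have $1/\gamma=M^{O(1)}$. So one invocation makes $M^{O(1)}\log^2(2/\delta)$ direct recursive calls. Below the top level $\delta=\delta_0$, so the branching is at most $M^C$ for an absolute constant $C$.

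Each level multiplies $t$ by at most $5/6$ and adds $O(\log N)$ bits to it. Starting from $t=1$, the depth is $O(\log(2+\rho))$. All other work per call is polynomial, including the test $S+\mathrm itA\succeq0$ for the base case. The total time is $M^{O(\log(2+\rho))}\,\mathrm{poly}(b,\log(1/\delta))$. One more application of Lemma 1 estimates $\log Z$. ∎

### A.7 Proof of Corollary 2

**Part 1.** Suppose that $L'$ is invertible. Use the kernel $L\oplus(L')^{-1}$ on two copies of $[M]$, and require exactly one copy of each item. The asymmetry is at most $\rho$, by the computation for inverses in Appendix A.2. By Jacobi's identity, choosing $Y$ in the first copy has weight $\det(L_Y)\det(L'_Y)/\det(L')$. Apply Theorem 2.

If $L'$ is singular, first replace it by $L'+\eta I$ with $\eta\le1$. The weights change by at most $\eta\,2^{\mathrm{poly}(M,b)}$ in total, and $Z\ge1$ because of the empty set. So an $\eta$ with polynomially many bits suffices.

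**Parts 2 and 3.** Suppose that $\tilde g(z)=g(z-\eta\mathbf 1)$ has nonnegative coefficients. It is then strongly Rayleigh, because a real shift does not change imaginary parts. Expanding $g(z)=\tilde g(z+\eta\mathbf 1)$ and the determinant gives

$$g(X)=\sum_{Y\supseteq X}\eta^{|Y\setminus X|}\,\tilde g(Y),\qquad\det((L+\eta I)_Y)=\sum_{X\subseteq Y}\eta^{|Y\setminus X|}\det(L_X).$$

Give each pair $X\subseteq Y$ the weight $\det(L_X)\,\eta^{|Y\setminus X|}\,\tilde g(Y)$. The marginal of $X$ is the target distribution. The marginal of $Y$ is an instance of (1) with kernel $L+\eta I$, weight $\tilde g$ and the same normalizer. Its asymmetry is at most $\|A\|/\eta$, so Theorem 2 applies. Given $Y$, the set $X$ is an unconstrained NDPP with kernel $L_Y/\eta$, which can be sampled in polynomial time (Poulson, 2020).

For part 2, take $\eta=1/M$. Then $\tilde g(z)=\prod_C\big(1-|C|\eta+\sum_{i\in C}z_i\big)$, which has nonnegative coefficients.

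For part 3, take $\eta=1/(1+\operatorname{tr}L')$. Then $\tilde g(Y)=\det(I-\eta L')\det(L''_Y)\ge0$, where $L''=(I-\eta L')^{-1}L'\succeq0$. ∎

### A.8 Proof of Theorem 3

**An inequality.** For a real vector $x$, put $\Lambda_r=re_r^2-(r+1)e_{r-1}e_{r+1}$. We show that

$$\Lambda_r(x)\ge e_r(x_1^2,x_2^2,\dots).\tag{6}$$

For $r=1$ this is an equality. Let a superscript $(i)$ mean that $x_i$ is omitted. The identities $je_j=\sum_ix_ie_{j-1}^{(i)}$ and $e_j=e_j^{(i)}+x_ie_{j-1}^{(i)}$ give, for $r\ge2$,

$$\Lambda_r=\sum_ix_i^2\Big[(e_{r-1}^{(i)})^2-e_{r-2}^{(i)}e_r^{(i)}\Big]\ge\frac1r\sum_ix_i^2\,\Lambda_{r-1}^{(i)}.$$

Inequality (6) follows by induction.

**The weights.** For an $r$-subset $P\subseteq[2r]$, define

$$h_P(x_1,\dots,x_{2r})=(r+1)\,e_{r-1}(x)\,e_{r+1}(x)+\prod_{i\in P}x_i^2.$$

Suppose that $x$ is real with distinct coordinates. By Rolle's theorem, $e_{r+1}(x+s\mathbf 1)$ has $r+1$ simple real roots in $s$, and the $r$ roots of $e_r(x+s\mathbf 1)$ strictly separate them. At the former roots, $h_P\ge0$. At the latter, $h_P\le0$ by (6).

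So $h_P(x+s\mathbf 1)$, which has degree $2r$, alternates weakly in sign at $2r+1$ points. An arbitrarily small perturbation of its coefficients makes the alternation strict. Hence all its roots are real. By continuity this holds for all real $x$, so $h_P$ is hyperbolic in the direction $\mathbf 1$.

A hyperbolic polynomial is hyperbolic in every direction in the same connected component of its nonvanishing set (Gårding, 1959). Since $h_P>0$ on the positive orthant, it has no zero at which all imaginary parts are positive.

Now replace $x_i^2$ by $z_iz_i'$, and replace a first power $x_i$ by $(z_i+z_i')/2$. This polarization preserves the absence of such zeros, by the Grace–Walsh–Szegő theorem (see Wagner, 2011). We obtain a strongly Rayleigh weight $g_P$ on the $2r$-subsets of $4r$ paired items.

If $Y$ has $s\ge2$ items whose partners are absent, then

$$g_P(Y)=(r+1)\binom s{s/2-1}2^{-s}\le r+1,$$

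which does not depend on $P$. Among unions of pairs, $g_P$ equals 1 on the set $Y_P$ indexed by $P$, and 0 on all others.

**The lower bound.** Let $L=\eta I+J$ with $\eta=8^{-r}$, so that $\rho(L)=8^r$. A set with $d$ full pairs and $s$ other items has determinant $(1+\eta^2)^d\eta^s$. The total weight of the sets other than $Y_P$, divided by the weight of $Y_P$, is at most

$$2^{4r}(r+1)\,\eta^2=(r+1)4^{-r}\le\tfrac12.$$

Hence $\mu(Y_P)\ge2/3$, and the sampler must output $Y_P$ with probability at least $5/12$.

Choose $P$ uniformly at random, and give the algorithm a fixed starting set with $s\ge2$. The oracle's answers do not depend on $P$ until $Y_P$ is queried. An algorithm that makes $q$ queries therefore outputs $Y_P$ with probability at most $(q+1)/\binom{2r}r$. Thus $q+1\ge\frac5{12}2^r=\frac5{12}\rho^{1/3}$. ∎

### A.9 Proof of Theorem 4

**The algorithm.** Let $\rho\le1$. Use the ground set of user–item pairs, and put $k=\sum_uk_u$. Let $a$ be the product of the users' fixed-size NDPP weights. By Theorem 1 and (F1), $a^*$ is log-concave. Let $g$ indicate the $k$-sets that use each item at most once. These are the bases of a truncated partition matroid. Matroid intersection supplies a starting set, and Proposition 1 and Lemma 1 apply.

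**Hardness.** The six-vertex model is defined on a 4-regular graph whose half-edges are labeled $1,2,3,4$ at each vertex. Its configurations are the orientations with two incoming half-edges at every vertex. A vertex contributes the factor

- $c_1$ if its incoming labels are $\{1,2\}$ or $\{3,4\}$;
- $c_2$ if they are $\{1,3\}$ or $\{2,4\}$;
- $c_3$ otherwise.

Cai et al. (2019) prove that for fixed positive weights with $c_1>c_2+c_3$, the partition function has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.

Let $\rho>1$, and choose a rational $\rho'\in(1,\rho]$. Take the half-edges as items. Each vertex is a user of size 2, with kernel $I+\rho'J$ on its four half-edges. Each edge is a user of size 1, with the identity kernel on its two half-edges. All other kernel entries are zero.

The sizes add up to the number of items, so a disjoint allocation uses every item. In an allocation of positive weight, exactly one half of each edge goes to a vertex. These allocations therefore correspond bijectively to six-vertex configurations, with weights $(c_1,c_2,c_3)=(1+\rho'^2,1,1)$. Since $1+\rho'^2>2$, the normalizer has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.

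Finally, pinned instances are again allocation instances. Denying an item to a user sets a row and a column of that user's kernel to zero. Assigning an item takes a Schur complement, lowers $k_u$ by one, and denies the item to all other users. By (2) and (3), neither operation increases the asymmetry. A polynomial-time approximate sampler would therefore give an FPRAS, by Lemma 1. ∎
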